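# The price of insurance: exact maximal risk of the FIC for stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The focused information criterion (FIC) of Hermansen, Hjort and Jullum lets parametric time series models compete with an asymptotically unbiased nonparametric estimator, which is meant to insure against misspecification. We determine how good this insurance is. Consider finite lists of jointly asymptotically normal estimators, with consistently estimated variances and covariances. The supremum of the limiting mean squared error after selection, relative to that of the nonparametric estimator, is exactly $5+4\sqrt{2/\pi}\approx8.19$. For locally correct and efficiently fitted candidates it is exactly $2+2(\sqrt2+1)\phi(\sqrt2-1)\approx3.77$, with $\phi$ the standard normal density. Both values are approached, as the list grows, by autoregressions estimating a single lagged covariance. If no candidate has the same limit variance as the nonparametric estimator, a different ranking of the models accepted by the FIC lowers the constants to less than 3.05 and 2.66. No ranking of these models can go below 2.42 and 2.29.

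## 1. Introduction and summary

The focused information criterion of Claeskens and Hjort (2003) ranks models by the estimated mean squared error with which they deliver a given quantity $\mu$. Jullum and Hjort (2017), for independent data, and Hermansen, Hjort and Jullum (2015), for stationary Gaussian time series, add a nonparametric estimator to the competition. We refer to the latter paper as HHJ.

Let $\hat\mu_0$ be the nonparametric estimator and $\hat\mu_1,\dots,\hat\mu_m$ the parametric ones. Suppose $\hat v_j/n$ estimates the variance of $\hat\mu_j$ and $\hat v_{c,j}/n$ its covariance with $\hat\mu_0$, where $\hat v_{c,0}=\hat v_0$. With $\hat b_j=\hat\mu_j-\hat\mu_0$ and $\hat\kappa_j=\hat v_0+\hat v_j-2\hat v_{c,j}$, the scores are
$$
\mathrm{FIC}_j=\hat v_j/n+\max(0,\hat b_j^2-\hat\kappa_j/n),\qquad j=0,\dots,m. \tag{1.1}
$$
The final estimator $\hat\mu_{\rm fic}$ is the one with the lowest score.

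HHJ describe the nonparametric candidate as insurance against poor models. They show that a model with a fixed bias is eventually discarded, and that a correct model beats the nonparametric alternative with limiting probability 0.843. These results leave open what happens when several models have biases of order $1/\sqrt n$.

The aim of this paper is to find the best possible guarantee in that situation. Let $X$ be standard normal, with density $\phi$ and distribution function $\Phi$. Under the regularity conditions of Section 2.1, the supremum of the limiting ratio $\mathrm{mse}(\hat\mu_{\rm fic})/\mathrm{mse}(\hat\mu_0)$ over all finite lists is
$$
R_{\rm gen}=\mathrm E(|X|+2)^2=5+4\sqrt{2/\pi}\approx8.192 .
$$
In the traditional local misspecification framework the supremum is
$$
R_{\rm loc}=\mathrm E\max(\sqrt2,\,1+|X|)^2=2+2(\sqrt2+1)\,\phi(\sqrt2-1)\approx3.768 .
$$
For $R_{\rm gen}$ the upper bound is a triangle inequality, and the work lies in finding time series models for which it is nearly an equality on almost every sample. For $R_{\rm loc}$ the triangle inequality gives only $\mathrm E(|X|+\sqrt2)^2\approx5.26$, and the exact value comes from an optimal control problem. Both constructions use the ingredients of HHJ's own illustrations: autoregressions, Whittle estimation and a lagged covariance as focus.

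With one parametric candidate, $\hat\mu_{\rm fic}$ is a pre-test estimator, whose risk is classical; see Magnus (2002) and Leeb and Pötscher (2005). Combinations of one unbiased and one possibly biased estimator are studied by de Chaisemartin and D'Haultfœuille (2020) and by Oberst et al. (2023), the latter giving explicit worst-case bounds.

For longer lists, Hjort and Claeskens (2003) derive limit distributions after selection, and Cunen and Hjort (2020) compare risk functions for truncated, unbiased and quantile versions of the FIC. Rothenhäusler (2020) studies (1.1) for general estimators of a $d$-dimensional target. His excess risk bound is of order $\sqrt{(\log m)/d}$, with an unspecified constant, and is informative for large $d$. We know of no earlier determination of the maximal risk over lists for a scalar focus.

Section 2 sets up the limit experiment and constructs the examples, and Section 3 establishes the two constants. Section 4 shows that much of the loss can be removed without changing the decision between parametric and nonparametric. Section 5 draws consequences for confidence intervals and for the selection of correct models, and Section 6 has concluding remarks.

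## 2. Estimation and limit experiments

We first state the large-sample assumptions, and then verify them for a class of autoregressive problems.

### 2.1. Regular setups

A *regular setup* consists of a sequence of data distributions, with true focus values $\mu_n$, and a fixed finite list of estimators, such that:

- **(R1)** $\sqrt n(\hat\mu_j-\mu_n)_{j=0}^m\to_d\Lambda\sim\mathrm N(b,V)$, with $b_0=0$ and $v_0=V_{00}>0$.
- **(R2)** $\hat v_j\to_p v_j=V_{jj}$ and $\hat v_{c,j}\to_p v_{c,j}=V_{0j}$, with $\hat v_j\ge0$ and $\hat v_{c,j}^2\le\hat v_0\hat v_j$.
- **(R3)** The sequences $n(\hat\mu_0-\mu_n)^2$ and $\hat v_0$ are uniformly integrable.

Condition (R3) serves only to turn weak convergence into convergence of risks. Candidates with a fixed nonzero bias are omitted, since they are selected with probability tending to zero.

The setup is *local* if $v_{c,j}=v_j$ for all $j$. This is the identity of Hausman (1978) for efficient estimators. It holds under model conditions (HHJ, Section 6.1) and in the local misspecification framework.

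Put
$$
T_n=\sqrt n(\hat\mu_{\rm fic}-\mu_n)/\sqrt{v_0},\qquad \mathrm{risk}=\limsup_n\mathrm E\,T_n^2 .
$$
Ties between scores may be broken in any way. The same definition of risk is used for other selection rules, and $\hat\mu_0$ itself has risk 1.

Formula (1.1) can be written
$$
n\,\mathrm{FIC}_j=\max\{\hat v_j,\ \hat v_0+n\hat b_j^2-2(\hat v_0-\hat v_{c,j})\}. \tag{2.1}
$$
If $\mathrm{FIC}_j\le\mathrm{FIC}_0$, then $\hat v_j\le\hat v_0$, so $|\hat v_{c,j}|\le\hat v_0$ and
$$
n\hat b_j^2\le2(\hat v_0-\hat v_{c,j})\le4\hat v_0. \tag{2.2}
$$
Hence $T_n^2$ is uniformly integrable, even if the parametric estimators have no moments.

### 2.2. Reduction to one dimension

Rescale so that $v_0=1$, and write $X=\Lambda_0$ and $s_j=1-v_{c,j}$. Then
$$
D_j=\Lambda_j-X=c_j-s_jX,
$$
where the Gaussian vector $c$ is independent of $X$, and $c_0=s_0=0$. By (2.1) the limit scores are
$$
F_j=\max\{v_j,\ 1+D_j^2-2s_j\}. \tag{2.3}
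$$

Every subsequence has a further subsequence along which the vector in (R1) and the selected index $\hat J$ converge jointly, say to $(\Lambda,J)$. Being a minimiser is a closed condition, so $J$ minimises (2.3) almost surely, and $T_n\to_dX+D_J$.

For upper bounds we may therefore condition on $c$, a device familiar from selective inference (Lee et al., 2016). It remains to bound
$$
\int\{x+D(x)\}^2\phi(x)\,dx, \tag{2.4}
$$
where $D(x)=c_j-s_jx$ for some index $j$ that wins at $x$.

### 2.3. Autoregressions outside the model

Let $f$ be the AR(1) spectral density with covariances $\alpha^{|t|}$, where $0<\alpha<1$. Fix integers $1\le p_1<\dots<p_m<k$. Let $g>0$ be $f$ plus a cosine polynomial having no terms of degree at most $k$. Thus $g$ and $f$ have the same covariances up to lag $k$.

For a cosine polynomial $\psi$ of degree at most $k$, and $n$ large, let $y_1,\dots,y_n$ be zero-mean stationary Gaussian with spectral density
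$$
g_n=(1/g-\psi/\sqrt n)^{-1}.
$$
The focus is the covariance $\mu_n=\int\cos(k\omega)g_n(\omega)\,d\omega$. All frequency integrals are over $[-\pi,\pi]$.

With $I_n$ the periodogram and $\hat C(t)=\int\cos(t\omega)I_n(\omega)\,d\omega$, we have $\hat\mu_0=\hat C(k)$. Candidate $j$ is the AR($p_j$) model fitted by Whittle's method, which here amounts to solving the Yule–Walker equations. Hence $\hat\mu_j=H_j(\hat C(0),\dots,\hat C(p_j))$ for a smooth function $H_j$.

Put $\hat a_0(\omega)=\cos k\omega$ and $\hat a_j(\omega)=\sum_t\partial_tH_j(\hat C)\cos t\omega$, and use
$$
\hat v_j=2\pi\int\hat a_j^2I_n^2\,d\omega,\qquad \hat v_{c,j}=2\pi\int\hat a_0\hat a_jI_n^2\,d\omega. \tag{2.5}
$$
These are the plug-in sandwich estimators of HHJ. Indeed, implicit differentiation of the Whittle equations gives $\hat a_j=\hat c^{\rm t}\hat J^{-1}\nabla f_{\hat\theta}/(4\pi f_{\hat\theta}^2)$ in their notation. We call this an *autoregressive setup*.

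**Proposition 1.** *Let $a_0(\omega)=\cos k\omega$ and, with $\ell_j=k-p_j$,*
$$
a_j(\omega)=\alpha^{\ell_j}\{(\ell_j+1)\cos p_j\omega-\ell_j\alpha\cos(p_j-1)\omega\}. \tag{2.6}
$$
*Every autoregressive setup is regular, with*
$$
V_{ij}=4\pi\int a_ia_jg^2\,d\omega,\qquad b_j=\int(a_j-a_0)\psi g^2\,d\omega .
$$
*The matrix $V$ is positive definite, and every vector $(b_1,\dots,b_m)$ arises from some $\psi$. If $g=f$, the setup is local and $v_1<\dots<v_m<v_0$.*

*Proof.* We first differentiate $H_j$, dropping the index $j$. The fitted covariances satisfy $C(t)=\sum_{i=1}^p\theta_iC(t-i)$ for $t\ge p$. At $C(t)=\alpha^t$ we have $\theta=(\alpha,0,\dots,0)$, so a first-order perturbation obeys
$$
\dot C(t)-\alpha\dot C(t-1)=\alpha^t\sum_i\dot\theta_i\alpha^{-i},\qquad t\ge p .
$$
Thus $\dot C(t)/\alpha^t$ is affine in $t$ for $t\ge p-1$, and
$$
\dot C(k)=\alpha^\ell\{(\ell+1)\dot C(p)-\ell\alpha\dot C(p-1)\}.
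$$
This is the derivative encoded in (2.6).

Next, $\sqrt n(g_n-g)\to\psi g^2$ uniformly. The covariance matrices of $y$ under $g_n$ and $g$ are therefore bounded in operator norm and differ by $O(n^{-1/2})$.

A linear combination of the $\sqrt n\,\hat C(t)$, $t\le k$, has the form $n^{-1/2}y^{\rm t}Ay$ with $\|A\|$ bounded. Its cumulant of order $\nu\ge3$ is $O(n^{1-\nu/2})$, and its variance has the same limit under $g_n$ as under $g$. The bias of $\hat C(t)$ is $O(1/n)$. So the variables $\sqrt n\{\hat C(t)-C_{g_n}(t)\}$ have bounded fourth moments and a centred Gaussian limit, with Bartlett's covariances $4\pi\int\cos t\omega\cos t'\omega\,g^2\,d\omega$.

Since $H_j(1,\alpha,\dots,\alpha^{p_j})=\alpha^k$, we also have $\sqrt n\{H_j(C_{g_n})-\mu_n\}\to b_j$. The delta method gives (R1).

For $0<\omega<\omega'<\pi$, the ordinates $I_n(\omega)$ and $I_n(\omega')$ converge under $g$ to independent exponentials with means $g(\omega)$ and $g(\omega')$ (Brockwell and Davis, 1991, Section 10.3). The same holds under $g_n$, since the covariances of the Gaussian Fourier transforms change by $O(n^{-1/2})$. Each moment of $I_n(\omega)$ is bounded uniformly in $n$ and $\omega$. Dominated convergence, applied to the first two moments, gives
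$$
\int hI_n^2\,d\omega\to2\int hg^2\,d\omega\quad\text{in mean square}
$$
for bounded $h$. As $\hat a_j\to a_j$ uniformly in probability, (R2) and (R3) follow. The inequality in (R2) is Cauchy–Schwarz applied to (2.5).

The polynomials $a_0,\dots,a_m$ have distinct degrees and are thus linearly independent. Hence $V$ is positive definite, and any bias vector is obtained with $\psi$ in the span of the $a_j-a_0$.

Finally let $g=f$. For a cosine polynomial $\chi$ of degree at most $p_j$ and small $\varepsilon$, the function $(1/f-\varepsilon\chi)^{-1}$ is an AR($p_j$) density, so $H_j$ reproduces its lag $k$ covariance. Differentiating at $\varepsilon=0$ gives
$$
\int(a_j-a_0)\chi f^2\,d\omega=0. \tag{2.7}
$$
The $a_j$ are therefore orthogonal projections of $a_0$ on nested subspaces of $L^2(f^2d\omega)$. This gives $v_{c,j}=v_j$. The variances increase strictly because the polynomials are distinct. ∎

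### 2.4. Two extreme families

The next result produces candidates whose variances are almost equal but strictly ordered. They either have almost no variance, or errors that move almost exactly opposite to the nonparametric error.

Let $s\in\{1,2\}$ and let $b_1,\dots,b_m$ be distinct numbers. Outside a finite set of $x$, define $J(x)$ as follows.

1. If $|b_j-sx|<s$ for some $j$, then $J(x)$ is the smallest such $j$.
2. Otherwise, if $s=1$ and $\min_j|b_j-x|<\sqrt2$, then $J(x)$ is the minimising index.
3. Otherwise $J(x)=0$.

Put $T(x)=b_{J(x)}+(1-s)x$ if $J(x)\ge1$, and $T(x)=x$ if $J(x)=0$.

**Proposition 2.** *There is a sequence of autoregressive setups, all with $v_1<\dots<v_m<v_0$ and all local if $s=1$, with the following properties. In each setup $(\hat J,T_n)$ has a limit distribution. These limits converge along the sequence to the distribution of $(J(X),T(X))$, and the risks converge to $\mathrm E\,T(X)^2$.*

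*Proof.* We construct setups with the stated ordering of variances and
$$
V_{0j}/v_0\to1-s,\qquad V_{ij}/v_0\to(1-s)^2\quad\text{for } i,j\ge1. \tag{2.8}
$$

For $s=1$ take $g=f$, $p_j=j$ and $k=m+1$, and let $\alpha\to0$. Then $a_j\to0$ for $j\ge1$ and $f\to1/(2\pi)$, so Proposition 1 gives what is needed.

For $s=2$ let $\frac12\le\alpha<1$ and put $\varrho(\ell)=\alpha^\ell(1+\ell+\ell\alpha)$. By (2.6),
$$
a_j(\pi)/a_0(\pi)=(-1)^{\ell_j}\varrho(\ell_j).
$$
Since $\varrho(1)>1$ and $\varrho(\ell)\to0$, there is a largest odd $L$ with $\varrho(L)\ge1$. The ratio $\varrho(\ell+2)/\varrho(\ell)$ decreases in $\ell$ and exceeds $\alpha^2$. Hence
$$
1>\varrho(L+2)>\dots>\varrho(L+2m)>\alpha^{2m}.
$$
Take $p_j=2j-1$ and $k=L+2m+1$. The ratios $\rho_j=a_j(\pi)/a_0(\pi)$ then satisfy $-1<\rho_m<\dots<\rho_1<-\alpha^{2m}$.

Now choose $\eta>0$ with $(2k+1)\eta<\min f$, and let
$$
g(\omega)=f(\omega)+2\eta\sum_{t=k+1}^{N}(1-t/N)\cos t(\omega-\pi).
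$$
The added term is $\eta$ times a Fejér kernel, minus a polynomial bounded by $(2k+1)\eta$. So $g>0$.

As $N\to\infty$, Parseval's identity gives $\int g^2d\omega\to\infty$, while $g$ stays bounded outside any neighbourhood of $\pm\pi$. Therefore $V_{ij}/v_0\to\rho_i\rho_j$, with $\rho_0=1$. For large $N$ the variances are ordered as required. Letting $\alpha\to1$, with $N$ large enough for each $\alpha$, gives (2.8).

In both cases rescale to $v_0=1$ and choose $\psi$ to give the biases $b_j$. In each setup $(D_1,\dots,D_m)$ has a density and the $v_j$ are distinct, so ties in (2.3) have probability zero. Thus $(\hat J,T_n)$ has a limit distribution.

By (2.8) the limit experiments can be coupled so that $\Lambda_0\to X$ and $D_j\to b_j-sX$ almost surely. If $|b_j-sX|<s$, then eventually $F_j$ equals $v_j$ exactly, where $v_j<1$ and $v_j\to(1-s)^2$. If $|b_j-sX|>s$, then
$$
F_j\to1+(b_j-sX)^2-2s>(1-s)^2 .
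$$
Candidates of the first kind therefore beat all others, and among them the smallest index wins. If there are none, comparison of the displayed limit with $F_0=1$ gives rules 2 and 3. The risks converge because the selected error is bounded by $|\Lambda_0|+2$. ∎

## 3. The maximal risk

### 3.1. How large can the risk be for arbitrary candidates?

By (2.2), the selected estimate lies within two standard errors of the nonparametric one. It can be almost that far away, and in the wrong direction, with probability close to one.

**Proposition 3.** *In every regular setup, $\mathrm{risk}\le R_{\rm gen}$ and*
$$
\limsup_n P(|T_n|\ge t)\le P(|X|+2\ge t)\quad\text{for all }t .
$$
*There is a sequence of autoregressive setups whose limit distributions for $T_n$ converge to that of $X+2\,\mathrm{sgn}X$, and whose risks converge to $R_{\rm gen}$.*

*Proof.* The upper bounds follow from $|X+D_J|\le|X|+2$.

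For the converse, use Proposition 2 with $s=2$ and the biases $\pm(2+2i\varepsilon)$, $i=0,\dots,M-1$, listed in non-increasing order of absolute value. Here $0<\varepsilon<1$.

Let $0<x<M\varepsilon$. No negative bias satisfies $|b_j-2x|<2$, and the bias $2+2i\varepsilon$ does so precisely when $i\varepsilon<x<i\varepsilon+2$. The winner has $i=\lfloor x/\varepsilon\rfloor$, so
$$
x+2-2\varepsilon<T(x)=2+2i\varepsilon-x\le x+2 .
$$
The case $x<0$ is symmetric. Let $\varepsilon\to0$ and $M\varepsilon\to\infty$, and take a diagonal sequence. ∎

**Remark 1.** The example depends on the truncation in (1.1). All candidates whose squared bias is estimated as zero are ranked by variance alone, however small the differences. When simpler models have larger biases, as they do here, the FIC picks the most biased of those candidates.

### 3.2. How large can it be for nearly correct candidates?

In a local setup $|D_J|\le\sqrt2$. This displacement can occur at any given value of $X$, but it cannot be sustained over a range of values.

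**Proposition 4.** *In every local regular setup, $\mathrm{risk}\le R_{\rm loc}$. There is a sequence of local autoregressive setups whose limit distributions for $T_n$ converge to that of $\mathrm{sgn}(X)\max(\sqrt2,1+|X|)$, and whose risks converge to $R_{\rm loc}$.*

*Proof.* For the construction, use Proposition 2 with $s=1$ and the biases $\pm(\sqrt2+i\varepsilon)$, $i=0,\dots,M-1$, in non-increasing order of absolute value, with $0<\varepsilon<1$.

For $0<x<\sqrt2-1$, rule 2 gives $T(x)=\sqrt2$. For $\sqrt2-1<x<\sqrt2-1+M\varepsilon$, rule 1 selects the largest bias below $x+1$, which is within $\varepsilon$ of $x+1$. Negative $x$ are symmetric. Let $\varepsilon\to0$ and $M\varepsilon\to\infty$, as before.

For the upper bound we fix $c$ and bound (2.4) by a verification argument of the kind used in optimal control.

*Step 1: a state variable.* Here $v_j=1-s_j$ and $0\le s_j\le1$. Put
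$$
q_j(x)=1-F_j=\min\{s_j,\,2s_j-D_j(x)^2\},\qquad q=\max_jq_j,\qquad r=\sqrt{2-q}.
$$
As $q_0=0$, we have $1\le r\le\sqrt2$. The function $q$ is continuous and piecewise polynomial, with finitely many pieces. Apart from finitely many $x$, which we disregard, every winner $j$ has $q_j'=q'$. Write $D$ and $s$ for the winner's values and put $d=|D|$. There are two cases.

If $D^2\le s$, then $q=s$, so
$$
r'=0,\qquad D^2\le2-r^2\le1. \tag{3.1}
$$

If $D^2>s$, then $q=2s-D^2\ge0$. So $s>0$, $d\le r$ and $r'=-sD/r\ne0$. The speed $\sigma=|r'|$ satisfies
$$
\sigma=\frac{d(d^2+2-r^2)}{2r}\le\frac dr\le1 .
$$
In this case we claim that
$$
2r(r-1)(1-\sigma)\le r^2-d^2. \tag{3.2}
$$
Since $2r(1-\sigma)=(r-d)\{2+d(r+d)\}$, it suffices to show
$$
(r-1)\{2+d(r+d)\}-(r+d)\le0\quad\text{for }0\le d\le r .
$$
The left side is convex in $d$, so we check the endpoints. At $d=0$ it is $r-2<0$. At $d=r$ the requirement is $(1-1/r)(1+r^2)\le1$. This product increases in $r$ and equals $3(1-1/\sqrt2)<1$ at $r=\sqrt2$. So (3.2) holds.

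*Step 2: a fall in $r$ cannot be followed soon by a rise.* Suppose $r'(x)<0<r'(x')$ with $0<x'-x\le2$. The winner $j$ at $x$ has $D_j(x)>\sqrt{s_j}\ge s_j>0$. Consequently
$$
|D_j(x')|=|D_j(x)-s_j(x'-x)|<D_j(x),
$$
and $q(x')\ge q_j(x')>q_j(x)=q(x)$. The same argument, run backwards from $x'$, gives $q(x)>q(x')$. This is a contradiction.

There is thus an $x_0\in[-1,1]$ such that
$$
r'\ge0\ \text{ on }(-1,x_0),\qquad r'\le0\ \text{ on }(x_0,1). \tag{3.3}
$$
The reflection $(x,c)\mapsto(-x,-c)$ preserves (2.4), so we may assume $x_0\ge0$.

*Step 3: a verification function.* For $x\ge0$ and $1\le r\le\sqrt2$, let
$$
W(x,r)=\int_x^{x+r-1}\{(x+r)^2-(1+t)^2\}\phi(t)\,dt,\qquad \Delta(x,r)=\Phi(x+r-1)-\Phi(x).
$$
Then
$$
\partial_rW=2(x+r)\Delta,\qquad \partial_xW=\partial_rW-\{(x+r)^2-(1+x)^2\}\phi(x).
$$
Also, $\Delta(x,r)\le(r-1)\phi(x)$ and $\Delta(x,r)\le\Delta(0,r)$.

Let $e(x)=\{x+D(x)\}^2-(1+|x|)^2$. For $x>0$ define
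$$
\begin{aligned}
G(x)&=e(x)\phi(x)+\frac d{dx}W(x,r(x))\\
&=2(x+r)(1+r')\Delta(x,r)-\{(x+r)^2-(x+D)^2\}\phi(x).
\end{aligned}
$$
We prove three inequalities.

(a) *If $r'\le0$, then $G\le0$.* When $r'=0$, (3.1) gives
$$
(x+r)^2-(x+D)^2\ge2x(r-1)+2(r^2-1)\ge2(x+r)(r-1).
$$
When $r'<0$ we have $D=d$, and (3.2) gives
$$
2(x+r)(r-1)(1-\sigma)\le\frac{x+r}r(r^2-d^2)\le2x(r-d)+r^2-d^2=(x+r)^2-(x+d)^2 .
$$
In both cases the claim follows from $\Delta\le(r-1)\phi$.

(b) *If $r'>0$ and $x\ge1$, then $G\le0$.* Now $D=-d$. Since $x\ge r(r-1)$, we have $(x+r)(r-1)\le xr$. Together with $\sigma\le d/r$ this gives
$$
2(x+r)(r-1)(1+\sigma)\le2x(r+d)\le(x+r)^2-(x-d)^2 .
$$

(c) *If $r'\ge0$, then $G\le2\frac d{dx}W(0,r(x))$.* For $r'=0$ this is (a). For $r'>0$ the right side is $4r\sigma\Delta(0,r)\ge4r\sigma\Delta(x,r)$. Using (3.2) and $4(r-1)\le2r$, we get
$$
\begin{aligned}
\{2(x+r)(1+\sigma)-4r\sigma\}\Delta(x,r)&=2\{x(1+\sigma)+r(1-\sigma)\}\Delta(x,r)\\
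&\le\{4(r-1)x+r^2-d^2\}\phi(x)\\
&\le\{(x+r)^2-(x-d)^2\}\phi(x),
\end{aligned}
$$
as required.

*Step 4: integration.* By (3.3), inequality (c) applies on $(0,x_0)$, and (a) or (b) applies on $(x_0,\infty)$. Since $W(x,r(x))\to0$ at infinity,
$$
\int_0^\infty e\phi\,dx\le2W(0,r(x_0))-W(0,r(0)).
$$
For the reflected configuration, (a) or (b) applies on all of $(0,\infty)$. Hence
$$
\int_{-\infty}^0e\phi\,dx\le W(0,r(0)).
$$
Adding these, and using $\partial_rW\ge0$, we find that (2.4) is at most
$$
\mathrm E(1+|X|)^2+2W(0,\sqrt2)=\mathrm E\max(\sqrt2,1+|X|)^2 .
$$

Finally, $\mathrm E(1+|X|)^2=2+4\phi(0)$, and $(t+2)\phi(t)$ is a primitive of $\{2-(1+t)^2\}\phi(t)$. This gives the closed form of $R_{\rm loc}$. ∎

**Remark 2.** The upper bound uses only the limit experiment. It therefore also bounds the limit risk of the purely parametric FIC with truncated squared bias, denoted $\mathrm{FIC}^t$ in Cunen and Hjort (2020), with the wide model in the role of $\hat\mu_0$. That risk is at most 3.768 times the wide model's, for every list containing the wide model, every focus parameter and every local alternative.

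## 4. Ranking the accepted models

Call candidate $j\ge1$ *accepted* if $\mathrm{FIC}_j<\mathrm{FIC}_0$. By (2.1) this means that $\hat v_j<\hat v_0$ and
$$
Z_{n,j}=n\hat b_j^2/(\hat v_0-\hat v_{c,j})<2,
$$
where $Z_{n,j}$ is the statistic from Section 6.1 of HHJ.

A selection rule is *concordant* if it picks an accepted candidate whenever one exists, and $\hat\mu_0$ otherwise. The FIC is concordant, apart from ties with $\mathrm{FIC}_0$. All concordant rules make the same decision between parametric and nonparametric, so they share the 0.843 property when one model is correct and the others have fixed biases.

The *smallest-$Z$ rule* picks the accepted candidate with the lowest $Z_{n,j}$. It needs no quantities beyond those in (1.1).

**Proposition 5.** *Consider regular setups with $v_j\ne v_0$ for all $j\ge1$.*

*(i) Every concordant rule has maximal risk above 2.42, and above 2.29 over the local setups. This holds already for autoregressive setups with $m=2$.*

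*(ii) The smallest-$Z$ rule has maximal risk below 3.05, and below 2.66 over the local setups.*

*Proof.* (i) Use Proposition 2 with two biases $\pm\beta$, where $\beta>\sqrt{2s}$. The inequalities $(\beta-sx)^2\le2s$ and $(\beta+sx)^2\le2s$ are incompatible. So the limiting probability that both candidates are accepted tends to zero along the sequence of setups. Every concordant rule then agrees with the FIC with probability tending to one, and by (2.2) its risk tends to $\mathrm E\,T(X)^2$.

For $s=2$ and $\beta=3$ this is
$$
1+2\int_{1/2}^{5/2}(9-6x)\phi(x)\,dx\approx2.427 .
$$
For $s=1$ and $\beta=\sqrt2+0.4$ it is
$$
1+2\int_{\beta-\sqrt2}^{\beta+\sqrt2}(\beta^2-x^2)\phi(x)\,dx\approx2.296 .
$$

(ii) Candidates with $v_j>1$ are accepted with probability tending to zero and can be dropped. The others have $0<s_j\le2\lambda^2$, where $\lambda=1$ in general and $\lambda=1/\sqrt2$ in the local case. Argue as in Section 2.2, fix $c$, and put
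$$
u(x)=\min\Bigl\{1,\ \min_{j\ge1}|D_j(x)|/\sqrt{2s_j}\Bigr\}.
$$
The selected index attains this minimum, with the value 1 standing for $j=0$. Since $D_j^2/(2s_j)$ has derivative $-D_j$, we have $D=-(u^2)'$ almost everywhere. Integration by parts turns (2.4) into
$$
1+\int(wu^2+4u^2u'^2)\phi\,dx,\qquad w(x)=2(1-x^2). \tag{4.1}
$$

The function $u$ is piecewise linear, equals 1 outside a bounded set, and satisfies $\tau=|u'|/\lambda\le1$. It is concave on every interval where it is positive. It follows that $B=\mathrm{sgn}(u')(u-u^3)$ has only downward jumps. Between jumps $B'=\lambda\tau(1-3u^2)$, and everywhere $|B|\le2/(3\sqrt3)$.

Let $\gamma=\frac13(w+4\lambda^2)_+$. The function $\gamma\phi$ is nonnegative, with total variation $2\gamma(0)\phi(0)$. Therefore
$$
\lambda\int\tau(1-3u^2)\gamma\phi\,dx\ \ge\int\gamma\phi\,dB=-\int B\,(\gamma\phi)'\,dx\ \ge-\frac{4\gamma(0)\phi(0)}{3\sqrt3}. \tag{4.2}
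$$
On the other hand, $u'^2\le\lambda^2\tau$ gives the pointwise bound
$$
\begin{aligned}
wu^2+4u^2u'^2+\tau(1-3u^2)\gamma&\le(1-\tau)wu^2+\tau\{\gamma+(w+4\lambda^2-3\gamma)u^2\}\\
&\le\max(w,\gamma).
\end{aligned}
$$
Combining this with (4.1) and (4.2),
$$
\mathrm{risk}\le1+\mathrm E\max\{w(X),\gamma(X)\}+\frac{4\gamma(0)\phi(0)}{3\sqrt3\,\lambda}.
$$

To evaluate the bound, write
$$
A(t)=\mathrm E(t-X^2)_+=(t-1)\{2\Phi(\sqrt t)-1\}+2\sqrt t\,\phi(\sqrt t).
$$
For $\lambda=1$ we obtain
$$
1+\tfrac23A(3)+\frac{8\phi(0)}{3\sqrt3}\approx3.042 ,
$$
and for $\lambda=1/\sqrt2$ we obtain
$$
1+\tfrac23A(2)+\tfrac43A(\tfrac12)+\frac{16\sqrt2\,\phi(0)}{9\sqrt3}\approx2.656 .\qquad∎
$$

## 5. Performance

We now apply the constructions to three questions about the behaviour of the FIC.

### 5.1. Confidence after selection

The nonparametric standard error is at least as large as that of the selected model, so it may seem safe to attach it to $\hat\mu_{\rm fic}$. The next result gives the exact allowance needed.

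**Proposition 6.** *For $t>0$, the infimum of the lower limiting coverage of $\hat\mu_{\rm fic}\pm t\sqrt{\hat v_0/n}$ is $P(|X|\le t-2)$ over regular setups, and $P(|X|\le t-\sqrt2)$ over local regular setups.*

*Proof.* The coverage is at least as stated, because $|D_J|\le2$ in general and $|D_J|\le\sqrt2$ in the local case. Proposition 3 shows that the first value is sharp.

For the second, use Proposition 2 with $s=1$ and biases $\pm\beta$, where $\beta>\max(t,\sqrt2)$. Then $|T(x)|\ge\beta>t$ whenever $|x|>\beta-\sqrt2$. Let $\beta$ decrease to $\max(t,\sqrt2)$. ∎

With $t=1.96$, coverage can thus be arbitrarily close to zero in general, and close to 0.415 in local setups. The smallest multipliers that guarantee 95% for all lists are $1.96+2$ and $1.96+\sqrt2$.

### 5.2. FIC when one model is correct

The probability 0.843 in HHJ is derived with competing models having fixed biases. There is no positive lower bound when their biases are of order $1/\sqrt n$.

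**Proposition 7.** *For every $\delta>0$ there is a local autoregressive setup in which candidate $m$ is exactly correct for all large $n$, has $b_m=0$ and $v_m<\delta v_0$, and is selected with limiting probability below $\delta$. The risk in this setup exceeds $2+2\sqrt{2/\pi}-\delta\approx3.596-\delta$.*

*Proof.* In the construction for $s=1$, restrict $\psi$ to degree at most $m$. Then $g_n$ is an AR($m$) density. By (2.7), $b_j=\int(a_j-a_m)\psi f^2d\omega$. Thus $b_m=0$, while $b_1,\dots,b_{m-1}$ can still be chosen freely.

Take these to be $\pm(1+i\varepsilon)$, $i=0,\dots,M-1$, in non-increasing order of absolute value. For $0<|x|<M\varepsilon$, rule 1 gives $J(x)\ne m$ and $|T(x)-x-\mathrm{sgn}\,x|\le\varepsilon$. Choose $\varepsilon$ small, then $M$ large, and then $\alpha$ small. ∎

### 5.3. Short lists

Six candidates already give risks above the bounds in Proposition 5(ii).

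For $s=1$, take the biases $\pm2.7,\pm2,\pm\sqrt2$, in that order. The candidates are AR(1) to AR(6), and the focus is the lag 7 covariance. Then $T(x)$ is $\sqrt2$ on $(0,1)$, is 2 on $(1,1.7)$, and is at least 2.7 for larger $x$. This gives $\mathrm E\,T(X)^2>2.9$.

For $s=2$, take the biases $\pm4.4,\pm3,\pm2$. Then $T(x)$ is $2-x$ on $(0,0.5)$, is $3-x$ on $(0.5,1.2)$, and is $4.4-x$ on $(1.2,3.2)$. This gives $\mathrm E\,T(X)^2>4.7$.

## 6. Concluding remarks

### 6.1. The order of limits

In all examples $n$ tends to infinity first, with the list fixed. The constants describe what can be guaranteed in large samples, and need not reflect typical behaviour at a given sample size. The examples for $R_{\rm gen}$ use a narrow spectral peak that none of the candidates captures. Those for $R_{\rm loc}$ use only local perturbations of a weakly dependent AR(1) process.

### 6.2. The best concordant rule

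Over the setups of Proposition 5, the smallest maximal risk of a concordant rule lies between 2.42 and 3.05, and between 2.29 and 2.66 in the local case. We have not found the exact values. The improvement from the smallest-$Z$ rule concerns the worst case. When several models are correct it may pass over the one with the lowest variance, and no pointwise dominance is claimed.

### 6.3. Other criteria

The examples rely on the flat part of the truncated score. Exact maximal risks for the untruncated FIC, the quantile versions of Cunen and Hjort (2020), and the averaged criterion AFIC are not determined here.
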